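# Short Proofs of Descent and Convergence Rates for the Proximal Gradient Algorithm with Alternated Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iutzeler and Malick proved that the proximal gradient algorithm with alternated inertia decreases the objective every two steps, and they derived its convergence rates under a Kurdyka–Łojasiewicz inequality. We give short proofs of both results. The descent estimate is the sum of two instances of one inequality. The rates come from one change of variables, which replaces the usual distinction between steps of small and of large decrease. We also show that the descent coefficient need not vanish as the inertia tends to $1$, so the best of their three regimes of rates holds in all three cases.

## 1 Introduction

This note concerns the minimization over $\mathbb R^n$ of a sum $F=f+g$ of two convex functions, of which $f$ is smooth. For a step-size $\gamma>0$, the proximal gradient operator is

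$$
\mathsf T_\gamma(z):=\operatorname*{argmin}_{w}\Big(\gamma g(w)+\tfrac12\|w-z+\gamma\nabla f(z)\|^2\Big).
$$

Inertial methods such as FISTA [2] extrapolate after each application of $\mathsf T_\gamma$, and they may increase $F$. *Alternated* inertia [3, 4] extrapolates only every second time. The main result of Iutzeler and Malick [1] on this method has two parts: a descent estimate [1, Th. 3.2], and a rate theorem for descent sequences with possibly vanishing coefficients [1, Th. 3.3]. Together they give the rates of the algorithm [1, Cor. 3.5].

**From Descent to Rates.** Most of the work in [1] goes into the recursion

$$
r_k\ge r_{k+1}+b_k\,r_{k+1}^{\,p}.
$$

For $p>1$, one wants to bound $\int_{r_{k+1}}^{r_k}t^{-p}\,dt$ from below. The difficulty is that the integrand is smallest at $r_k$, whereas the recursion measures the decrease at $r_{k+1}$. The usual remedy, due to Attouch and Bolte [5] and followed in [1, 6, 7], is to argue separately according to whether $r_k/r_{k+1}$ is small or large. The recursion also occurs in the study of the proximal point method [8]. For constant $b_k$, it is treated in [9, 10] through auxiliary scalar inequalities in the quantity $b_kr_{k+1}^{p-1}$.

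**Contributions and Outline.** We keep the integral of [5] and exploit the same scaling as [9, 10], but we integrate only over $[r_{k+1},\,r_{k+1}+b_kr_{k+1}^p]$. An affine substitution then gives a lower bound that depends on $b_k$ alone. This removes the distinction between small and large ratios, covers $p=1$ and $p>1$ together, and allows arbitrary coefficients. It is our main simplification. For the descent estimate, we keep the two-step idea of [1] and shorten the computation.

Section 2 proves the only lemma we need. Section 3 proves the three results of [1] cited above. Section 4, which these proofs do not use, improves the rates of the algorithm.

## 2 Preliminaries: Assumptions and a One-Step Inequality

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, $L>0$. The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex, proper and lower semi-continuous. The sum $F=f+g$ attains its minimum $F^\star$.

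The following lemma is classical; for $\gamma=1/L$, inequality (1) is [2, Lemma 2.3]. We keep its inner product instead of converting it into squared distances as in [1].

**Lemma 2.1 (One step).** *Let $\gamma>0$ and $y,z\in\mathbb R^n$. Set $w=\mathsf T_\gamma(z)$ and $v=w-z$. Then*

$$
F(w)\le F(y)-\frac{2-\gamma L}{2\gamma}\|v\|^2-\frac1\gamma\langle v,z-y\rangle, \tag{1}
$$

$$
\nabla f(w)-\nabla f(z)-v/\gamma\in\partial F(w). \tag{2}
$$

*Proof.* The optimality condition for $w$ is $-\nabla f(z)-v/\gamma\in\partial g(w)$. This gives (2), and also

$$
g(w)\le g(y)-\langle\nabla f(z)+v/\gamma,\,w-y\rangle .
$$

By smoothness and then convexity of $f$,

$$
f(w)\le f(z)+\langle\nabla f(z),v\rangle+\tfrac L2\|v\|^2\le f(y)+\langle\nabla f(z),w-y\rangle+\tfrac L2\|v\|^2 .
$$

Add the two bounds and write $w-y=v+(z-y)$. ∎

## 3 Proximal Gradient Algorithm with Alternated Inertia

Given inertial parameters $\alpha_k\ge0$, the algorithm computes, for $k$ even,

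$$
y_{k+1}=\mathsf T_\gamma(x_k),\qquad x_{k+1}=y_{k+1}+\alpha_k(y_{k+1}-y_k),\qquad x_{k+2}=y_{k+2}=\mathsf T_\gamma(x_{k+1}). \tag{3}
$$

Thus $x_k=y_k\in\operatorname{dom}g$ for every even $k>0$. Discarding the first two steps if necessary, we assume this for $k=0$ too.

### 3.1 Functional Monotonicity

**Theorem 3.1 (Descent; [1, Th. 3.2]).** *For $\gamma>0$, $\alpha_k\ge0$ and $k$ even,*

$$
F(y_{k+2})\le F(y_k)-\frac{2-\alpha_k-\gamma L}{2\gamma}\Big[\|y_{k+2}-x_{k+1}\|^2+\|y_{k+1}-x_k\|^2\Big]. \tag{4}
$$

*When $\alpha_k+\gamma L\le2$, the right-hand side is at most*

$$
F(y_k)-\frac{(2-\alpha_k-\gamma L)\gamma}{2(1+\gamma L)^2}\operatorname{dist}^2(0,\partial F(y_{k+2})). \tag{5}
$$

*Proof.* Let $u=y_{k+1}-y_k$ and $v=y_{k+2}-x_{k+1}$. Apply (1) with $(z,y)=(y_k,y_k)$, and with $(z,y)=(x_{k+1},y_{k+1})$, for which $z-y=\alpha_ku$. The sum of the two inequalities is

$$
F(y_{k+2})\le F(y_k)-\frac{2-\gamma L}{2\gamma}\big(\|u\|^2+\|v\|^2\big)-\frac{\alpha_k}{\gamma}\langle u,v\rangle .
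$$

Now $-2\langle u,v\rangle\le\|u\|^2+\|v\|^2$ gives (4). By (2), $\operatorname{dist}(0,\partial F(y_{k+2}))\le(L+1/\gamma)\|v\|$, which gives (5). ∎

The sign condition for (5) is left implicit in [1]. When it fails, the comparison between the two bounds is reversed.

### 3.2 Complexity Analysis

Let $\Phi$ be a possibly nonconvex function attaining its minimum $\Phi^\star$, with limiting subdifferential $\partial\Phi$. It has the Kurdyka–Łojasiewicz (KL) property with constants $\theta\in\,]0,1]$ and $C>0$ if

$$
\operatorname{dist}(0,\partial\Phi(x))\ge\frac1C\,(\Phi(x)-\Phi^\star)^{1-\theta}\qquad\text{whenever }\Phi(x)>\Phi^\star. \tag{6}
$$

**Theorem 3.2 (Rates under weak descent; [1, Th. 3.3]).** *Let $\Phi$ satisfy (6). Let $(x_k)$ be a sequence with $\Phi(x_0)<\infty$ and*

$$
\Phi(x_{k+1})\le\Phi(x_k)-a_k\operatorname{dist}^2(0,\partial\Phi(x_{k+1})),\qquad a_k\ge0,\qquad\sum_k a_k=\infty. \tag{7}
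$$

*Set $r_k=\Phi(x_k)-\Phi^\star$ and $s_k=\sum_{\ell=0}^k\min\{a_\ell,2C^2\}$. Then $r_k\to0$, and*

$$
r_{k+1}=\begin{cases}
\mathcal O\big(s_k^{-1/(1-2\theta)}\big)&\text{if }\theta\in\,]0,\frac12[,\\[3pt]
\mathcal O\big(3^{-s_k/(2C^2)}\big)&\text{if }\theta\in[\frac12,1[,\\[3pt]
0\quad\text{as soon as }\sum_{\ell=0}^k a_\ell>C^2r_0&\text{if }\theta=1.
\end{cases} \tag{8}
$$

*Moreover, the rates of Table 1 hold.*

| Regime | $\theta\in\,]0,\frac12[$ | $\theta\in[\frac12,1[$ | $\theta=1$ |
|---|---|---|---|
| (a) $a_k\ge a>0$ | $\mathcal O\big(k^{-\frac1{1-2\theta}}\big)$ | $\mathcal O\big(\big[\frac{C^2}{C^2+a}\big]^k\big)$ | finite |
| (b) $a_k=\Omega(k^{-d})$, $0<d<1$ | $\mathcal O\big(k^{-\frac{1-d}{1-2\theta}}\big)$ | $\mathcal O\big(\exp(-\frac{C'}{2C^2}k^{1-d})\big)$ | finite |
| (c) $a_k=\Omega(1/k)$ | $\mathcal O\big((\log k)^{-\frac1{1-2\theta}}\big)$ | $\mathcal O\big(k^{-C''/(2C^2)}\big)$ | finite |

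**Table 1.** Here $C'=\liminf s_k/k^{1-d}$ and $C''=\liminf s_k/\log k$. An infinite lower limit is to be replaced by any positive number.

*Proof.* Put $b_\ell=a_\ell/C^2$. The sequence $(r_k)$ is non-increasing, and we need only consider indices $k$ with $r_{k+1}>0$. For $\ell\le k$, (6) and (7) give

$$
r_\ell\ge r_{\ell+1}+b_\ell\,r_{\ell+1}^{2-2\theta}. \tag{9}
$$

Summing yields $r_{k+1}^{2-2\theta}\sum_{\ell=0}^k b_\ell\le r_0$. This settles the case $\theta=1$ and proves that $r_k\to0$.

Now let $\theta<1$, set $p=\max\{1,2-2\theta\}$, and fix $m$ with $r_m\le1$. For $m\le\ell\le k$, the number $\rho=r_{\ell+1}$ lies in $]0,1]$, so (9) implies $r_\ell\ge\rho+b_\ell\rho^p$. The substitution $t=\rho+\tau\rho^p$ therefore gives

$$
\int_{r_{\ell+1}}^{r_\ell}\frac{dt}{t^p}\ \ge\ \int_0^{b_\ell}\frac{d\tau}{(1+\tau\rho^{p-1})^p}\ \ge\ \int_0^{b_\ell}\frac{d\tau}{(1+\tau)^p}\ =:\ h(b_\ell). \tag{10}
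$$

The function $h$ is concave and increasing with $h(0)=0$, so $h(b)\ge\frac12h(2)\min\{b,2\}$. Summing (10), we obtain

$$
\int_{r_{k+1}}^1\frac{dt}{t^p}\ \ge\ \sum_{\ell=m}^k h(b_\ell)\ \ge\ h(2)\Big(\frac{s_k}{2C^2}-m\Big), \tag{11}
$$

where $s_k\to\infty$ because $\sum a_k=\infty$. For $\theta<\frac12$, the integral is at most $r_{k+1}^{-(1-2\theta)}/(1-2\theta)$. For $\theta\ge\frac12$, it equals $-\log r_{k+1}$, and $h(b)=\log(1+b)$. This proves (8).

It remains to read off the table. In the three regimes, $s_k$ is respectively $\Omega(k)$, $\Omega(k^{1-d})$ and $\Omega(\log k)$, which gives the column $\theta<\frac12$. In the next column, (a) is the first inequality of (11) with $h(b_\ell)\ge\log(1+a/C^2)$. Entries (b) and (c) follow from (8): since $\log3>1$, the quantity $s_k\log3$ eventually exceeds $C'k^{1-d}$, respectively $C''\log k$. ∎

**Remark 3.3 (Comparison with the original statement).** Table 1 is the table of [1]. The general bounds in [1, Th. 3.3] have unspecified truncation levels, the exponent $1/(1-\theta)$ in place of $1/(1-2\theta)$, and the base $e$ in place of $3$. They follow from (8), with both truncation levels equal to $2C^2$. The proof in [1] also yields the exponent $1/(1-2\theta)$.

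**Corollary 3.4 (Rates of the algorithm; [1, Cor. 3.5]).** *Let $F$ satisfy (6), and let $\alpha_k\in[0,1]$. Then $F(y_{2k})\to F^\star$ at the rates of Table 1, in regime*

- *(a) if $\gamma<1/L$, or if $\gamma=1/L$ and $\sup_k\alpha_k<1$;*
- *(b) if $\gamma=1/L$ and $1-\alpha_k=\Omega(k^{-d})$ with $0<d<1$;*
- *(c) if $\gamma=1/L$ and $1-\alpha_k=\Omega(1/k)$.*

*Proof.* By Theorem 3.1, the sequence $(y_{2k})$ satisfies (7) with $\Phi=F$ and $a_k=\frac{(2-\alpha_{2k}-\gamma L)\gamma}{2(1+\gamma L)^2}$. ∎

## 4 Extension: Descent with a Non-Vanishing Coefficient

Regimes (b) and (c) occur in Corollary 3.4 because the coefficient in (5) vanishes at $\alpha_k=\gamma L=1$. This loss can be avoided by working directly with the subgradient (2), as in the tight analyses of the plain proximal gradient method [12, 13]. We use the Baillon–Haddad inequality [11, Th. 18.15]: for $f$ convex with $L$-Lipschitz gradient,

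$$
\langle\nabla f(w)-\nabla f(z),w-z\rangle\ge\tfrac1L\|\nabla f(w)-\nabla f(z)\|^2\qquad\text{for all }w,z. \tag{12}
$$

**Proposition 4.1 (Uniform descent).** *Let $0<\gamma\le1/L$ and $c=2-\gamma L$. For $k$ even and $\alpha_k^2\le2c$,*

$$
F(y_{k+2})\le F(y_k)-\gamma\Big(1-\frac{\alpha_k^2}{2c}\Big)\operatorname{dist}^2(0,\partial F(y_{k+2})). \tag{13}
$$

*In particular, if $F$ satisfies (6) and $(\alpha_k)$ is any sequence in $[0,1]$, then $F(y_{2k})\to F^\star$ at the rates of regime (a), with $a=\gamma/2$.*

*Proof.* Keep $u$ and $v$ from the proof of Theorem 3.1. Set $\delta=\nabla f(y_{k+2})-\nabla f(x_{k+1})$ and $\xi=\delta-v/\gamma$, so that $\xi\in\partial F(y_{k+2})$ by (2). By (12), $\langle\delta,v\rangle\ge\gamma\|\delta\|^2$, that is, $\langle\delta,\xi\rangle\le0$. Since $v=\gamma(\delta-\xi)$, it follows that $\langle\xi,v\rangle\le-\gamma\|\xi\|^2$.

Convexity of $F$, inequality (1) with $z=y=y_k$, and Young's inequality now give

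$$
\begin{aligned}
F(y_{k+2})&\le F(y_{k+1})+\langle\xi,\alpha_ku+v\rangle\\
&\le F(y_k)-\frac c{2\gamma}\|u\|^2+\alpha_k\langle\xi,u\rangle-\gamma\|\xi\|^2\\
&\le F(y_k)-\gamma\Big(1-\frac{\alpha_k^2}{2c}\Big)\|\xi\|^2 .
\end{aligned}
$$

This proves (13). When $\alpha_k\le1$, the coefficient is at least $\gamma/2$ because $c\ge1$, and Theorem 3.2 applies. ∎

For $\gamma=1/L$ and Nesterov's inertial sequence, which falls in regime (c), this turns the logarithmic rate of [1] into a polynomial one when $\theta<\frac12$. When $\theta\in[\frac12,1[$, it turns the polynomial rate into a linear one.

**Remark 4.2 (Sharpness).** For $\gamma=1/L$, (13) gives descent over a pair of steps for all $\alpha_k\le\sqrt2$, and this threshold cannot be raised. On $\mathbb R$, take $\alpha_0=\alpha>1$ and

$$
f(t)=\tfrac12\max\{t,0\}^2,\qquad g(t)=\max\{-t,0\}/\alpha,\qquad\gamma=L=1,\qquad x_0=y_0=1.
$$

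Then $y_1=0$, $x_1=-\alpha$ and $y_2=1/\alpha-\alpha$. Hence $F(y_2)-F(y_0)=\frac12-\alpha^{-2}$, which is positive for $\alpha>\sqrt2$.

## 5 Conclusion

The descent and rate theorems of [1] follow from the one-step inequality (1) and the substitution (10). The substitution uses nothing about the algorithm, so it applies to any method whose analysis leads to (9). For alternated inertia on convex problems with $\gamma\le1/L$, every inertial sequence in $[0,1]$ has the rates of regime (a).
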